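# The price of forbidden nodes in the minimal controllability problem for uncertain descriptor systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many inputs make a solvable descriptor system controllable for every value of $d$ uncertain parameters when $f$ equations may not receive inputs. The parameters range over a box, and the system depends on them continuously and semialgebraically. For generic parameters, Terasaki and Sato showed that a feasible set of forbidden equations costs no additional input. We determine how far this extends. First, for a constant input matrix, the worst-case cost is exactly $d$, already for $f=1$. Next, for an input matrix that may vary continuously with the parameters, and systems of constant dynamical order, it is exactly $\min\{d,f\}$. Finally, in the latter setting, no algorithm decides whether one forbidden equation costs an input, even for polynomial families with seven states and nine parameters.

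## I. Introduction

The number of inputs needed to control a network is a basic measure of how difficult it is to steer [3]. For a descriptor system, minimizing the number of columns of the input matrix is called MCP0 [2]. In a physical model, some equations cannot be actuated. Olshevsky [4] treated such forbidden nodes for dedicated inputs, and Terasaki and Sato [1] treated them for MCP0 on structural descriptor systems.

Theorems 2–4 of [1] have two consequences:

- If the problem is feasible, its optimal value is the same as without forbidden equations. Indeed, the constrained matching that determines this value is a maximum matching.
- The optimal value can be computed in polynomial time.

These statements concern almost all parameter values. The conclusion of [1] proposes a version for strong structural controllability [6], which requires controllability for all values. We therefore consider

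$$F(\theta)\dot x(t)=A(\theta)x(t)+Bu(t),\qquad \theta\in\Theta, \tag{1}$$

where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^m$, and $\Theta\subset\mathbb R^d$ is a compact box. We require controllability for each fixed $\theta\in\Theta$. There are two natural designs:

- *constant*: one matrix $B$ serves all $\theta$;
- *scheduled*: $\theta$ is measured, and $B=B(\theta)$ is continuous.

The *price* of a forbidden set is the increase it causes in the minimum number of inputs.

For one numerical system with $F=I_n$, Zhang and Zhou [5] showed that the price is zero. For families, topological obstructions to reducing a system to one input go back to Bumby, Sontag, Sussmann and Vasconcelos [7]; see also [8]. To our knowledge, the price has not been determined for any $d\ge1$.

Under the assumptions of Section III, and for feasible sets of $f$ forbidden equations, our contributions are the following.

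- The worst-case price for constant designs is exactly $d$. It is attained with $F=I_n$, affine dependence on $\theta$, and $f=1$. For strong structural controllability, one forbidden equation can raise the number of inputs from $1$ to $n-1$.
- The worst-case price for scheduled designs, on systems of constant order, is exactly $\min\{d,f\}$. It is attained with $F=I_n$ and polynomial dependence on $\theta$.
- For scheduled designs, it is undecidable whether the price is zero. This holds for polynomial families with $F=I_7$, $d=9$ and $f=1$ whose optimal value without the forbidden equation is known.

The upper bound $d$ is a standard general-position argument, in the spirit of the Forster–Swan bound [9]. The main new steps are the upper bound $f$ and the constructions. The undecidability proof reduces from a theorem in [11], which Franek and Krčál [12] used earlier for robust satisfiability of equations.

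Section II collects the tools, and Section III formulates the problem. Section IV proves the results, and Section V concludes.

## II. Basic concepts of topology

A set or function is *semialgebraic* if it, or its graph, is defined by a finite Boolean combination of polynomial inequalities. We use three facts about such sets [13]:

- Projection does not increase dimension.
- A set whose projection has dimension at most $a$, with fibers of dimension at most $b$, has dimension at most $a+b$.
- The real points of a complex algebraic set of complex dimension $a$ have real dimension at most $a$.

Every vector bundle over a box is trivial. Thus a continuous family of subspaces of constant dimension over $\Theta$ has a continuous basis. We also use the homotopy extension property: whether a map defined on a subcomplex extends to the whole complex depends only on its homotopy class.

**Proposition 1** (Borsuk–Ulam [10]). *Let $\Sigma$ be the unit sphere of a norm on $\mathbb R^{k+1}$. If $\Phi:\Sigma\to\mathbb R^m\setminus\{0\}$ is continuous and $\Phi(-x)=-\Phi(x)$, then $m\ge k+1$.*

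Let $\Delta\subset\mathbb R^3$ be a tetrahedron with rational vertices and the origin in its interior.

**Proposition 2** ([11, Theorem 1.1]). *Given a finite four-dimensional simplicial complex $X$, a subcomplex $Y$, and a simplicial map $\psi:Y\to\partial\Delta$, it is undecidable whether $\psi$ extends continuously to $X$.*

The triangulation of the target sphere is immaterial. Any triangulated 2-sphere has a simplicial homotopy equivalence to $\partial\Delta$: send one triangle onto a facet and all other vertices to the opposite vertex.

## III. Problem Settings

We assume that the entries of $F$ and $A$ are continuous semialgebraic functions on $\Theta$. This includes polynomial and piecewise affine dependence. We also assume solvability: for each $\theta$, the polynomial $\det(A(\theta)-sF(\theta))$ is nonzero. The system has *constant order* if the degree of this polynomial does not depend on $\theta$. This holds, for example, if $F$ is always nonsingular.

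A *left eigenvector* at $\theta$ is a nonzero complex row vector $y$ with $y(A(\theta)-zF(\theta))=0$ for some $z\in\mathbb C$. As in [1], controllability means R-controllability, that is, $\operatorname{rank}[A-zF\mid B]=n$ for all $z\in\mathbb C$ [14]. Equivalently,

$$yB\ne0\quad\text{for every left eigenvector }y. \tag{2}$$

Let $\mathcal F$ be the set of forbidden equations, let $f=|\mathcal F|$, and let $S$ be the set of allowed equations. We consider

$$
\begin{cases}
\text{minimize} & m\ge1\\
\text{subject to} & \text{I) condition (2) holds for every }\theta\in\Theta,\\
& \text{II) the rows of }B\text{ indexed by }\mathcal F\text{ are zero.}
\end{cases} \tag{3}
$$

Its optimal value is $n_c(\mathcal F)$ for constant designs and $n_s(\mathcal F)$ for scheduled designs. Clearly $n_s(\mathcal F)\le n_c(\mathcal F)$.

We write $G$ for the allowed rows of $B$, so that $yB=y_SG$. For either design, Problem (3) is feasible if and only if

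$$y_S\neq0\quad\text{for every left eigenvector }y\text{ at every }\theta. \tag{4}$$

Necessity is clear, and $G=I$ gives sufficiency. In this case we call $\mathcal F$ *feasible*.

## IV. Analysis and Lower Bounds

We begin with two lemmas. The first removes the algebraic part of (1) continuously in $\theta$.

**Lemma 1.** *Suppose that (1) has constant order $r\geq1$. There are continuous matrices $J(\theta)\in\mathbb R^{r\times r}$ and $T(\theta)\in\mathbb R^{r\times n}$, with $T$ of full row rank, such that the left eigenvectors of (1) are exactly the vectors $wT$ with $w$ a left eigenvector of $J$.*

*Proof.* The leading coefficient of $\det(A-sF)$ is continuous and nonzero on $\Theta$. Hence one circle encloses all roots for all $\theta$, and

$$R(\theta)=\frac1{2\pi \mathrm i}\oint (zF-A)^{-1}\,dz$$

is continuous. For fixed $\theta$, take the real Weierstrass form [14]

$$F=P\operatorname{diag}(I_r,N)Q,\qquad A=P\operatorname{diag}(J_0,I)Q,$$

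with $N$ nilpotent. Then

$$FR=P\operatorname{diag}(I_r,0)P^{-1},\qquad AR=P\operatorname{diag}(J_0,0)P^{-1}.$$

The row space of $FR$ therefore has dimension $r$ and is invariant under $AR$. The left eigenvectors of (1) are exactly those of $AR$ in the complexification of this space. Let the rows of $T$ be a continuous basis of the space, and define $J$ by $TAR=JT$. ∎

**Lemma 2.** *If $F=I_n$ and $A(\theta)$ is upper triangular with distinct constant diagonal entries, then $n_c(\emptyset)=1$.*

*Proof.* The $i$-th left eigenvector can be normalized so that its first nonzero entry is a $1$ in position $i$. It is then continuous, hence bounded, on $\Theta$. Its product with $(1,\varepsilon,\dots,\varepsilon^{n-1})^\top$ is $\varepsilon^{i-1}(1+O(\varepsilon))$, uniformly in $\theta$. This is nonzero for small $\varepsilon>0$. ∎

### A. Upper bounds for Problem (3)

Let $g$ be the maximum of $1$ and all coranks of $A(\theta)-zF(\theta)$. By (2), we have $g\le n_s(\emptyset)\le n_c(\emptyset)$.

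**Theorem 1.** *If $\mathcal F$ is feasible, then $n_c(\mathcal F)\le g+d$.*

*Proof.* Put $m=g+d$. By solvability, the pairs $(\theta,z)$ with $\det(A(\theta)-zF(\theta))=0$ form a semialgebraic set with finite fibers over $\Theta$. Its dimension is at most $d$.

Fix such a pair, of corank $k\le g$. Let the rows of $Q$ be the allowed parts of a basis of the left null space. By (4), $Q$ has rank $k$. The complex matrices $G$ with $\operatorname{rank}QG<k$ thus form an algebraic set of codimension $m-k+1\ge d+1$. The real ones have dimension at most $|S|m-d-1$.

Consequently, the triples $(\theta,z,G)$ that violate (2) form a semialgebraic set of dimension less than $|S|m$. Almost every $G\in\mathbb R^{|S|\times m}$ lies outside its projection. ∎

For $d=0$, this says that the price is zero for every solvable numerical descriptor system. Scheduling gives a second bound, which does not depend on $d$.

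**Theorem 2.** *If (1) has constant order and $\mathcal F$ is feasible, then*

$$n_s(\mathcal F)\le n_s(\emptyset)+\min\{d,f\}.$$

*Proof.* The bound with $d$ follows from Theorem 1. If the order $r$ is zero, there are no left eigenvectors and the claim is trivial.

Otherwise, take $J$ and $T$ from Lemma 1. Write $T=[E\mid W]$, where $E$ consists of the $f$ forbidden columns. A matrix $B$ satisfies (2) exactly when $(J,TB)$ is controllable, and (4) says that $(J,W)$ is controllable. Define the continuous matrices

$$H=(TT^\top)^{-1}E,\qquad G_1=W^\top J^\top H,\qquad C=WG_1.$$

Each has $f$ columns. We claim that

$$K=[W\mid C\mid JC\mid\cdots\mid J^{r-1}C]$$

has full row rank at every $\theta$.

Let $w$ be a real row vector with $wK=0$. Then $wW=0$ and, by Cayley–Hamilton, $wJ^iC=0$ for all $i\ge0$. The first identity gives $TT^\top w^\top=EE^\top w^\top$, that is, $w^\top=HE^\top w^\top$. Hence

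$$0=wJCE^\top w^\top=wJWW^\top J^\top w^\top=\|wJW\|^2 .$$

Thus $(wJ)K=0$ as well. Iterating gives $wJ^iW=0$ for all $i$, so $w=0$ by controllability of $(J,W)$. This proves the claim.

Let $B_0(\theta)$ be an optimal scheduled design without forbidden equations. The continuous right inverse $K^\top(KK^\top)^{-1}$ yields continuous matrices $G_0$ and $L_i$ such that

$$TB_0=WG_0+\sum_{i=0}^{r-1}J^iCL_i .$$

The reachable space of $(J,W[G_0\mid G_1])$ is $J$-invariant and contains the columns of $TB_0$, so it is $\mathbb R^r$. Therefore $G=[G_0\mid G_1]$ is a scheduled design with $n_s(\emptyset)+f$ columns. ∎

### B. Lower bounds for constant designs

Without scheduling, the price cannot be bounded in terms of $f$.

**Theorem 3.** *For all $m\ge1$ and $d\ge0$, there is a system with $F=I_{m+d+1}$, with $A$ affine in $\theta$, and with one feasible forbidden equation, such that $n_c(\emptyset)=m$ and $n_c(\mathcal F)=m+d$.*

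*Proof.* First let $m=1$. Index the equations by $0,\dots,d+1$, and put $\mathcal F=\{0\}$ and $\Theta=[-1,1]^d$. Set $A_{ii}=-i$ for all $i$, and

$$A_{0,d+1}=d+1,\qquad A_{0i}=i\theta_i,\qquad A_{i,d+1}=-(d+1)\theta_i\quad(1\le i\le d).$$

All other entries are zero. Lemma 2 gives $n_c(\emptyset)=1$, and $A_{0,d+1}\ne0$ gives (4). Moreover, $yA(\theta)=0$ for

$$y=(1,\theta_1,\dots,\theta_d,1-\|\theta\|_2^2).$$

Every nonzero $x=(v,c)\in\mathbb R^d\times\mathbb R$ is a multiple of some $y_S$. To see this, assume $c\ge0$ and take $\theta=\tau v$, where $\tau>0$ solves $\tau c=1-\tau^2\|v\|_2^2$. Then $\|\theta\|_2\le1$ and $y_S=\tau x$. A constant design must therefore satisfy $xG\ne0$ for all $x\ne0$, which requires $|S|=d+1$ columns.

For general $m$, append $m-1$ allowed states whose rows and columns in $A$ are zero. The corank at $z=0$ becomes $m$. Giving each new state its own input shows that $n_c(\emptyset)=m$. Every nonzero vector of $\mathbb R^{S}$ is again the allowed part of a left eigenvector, so $n_c(\mathcal F)=|S|=m+d$. ∎

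The same mechanism applies to the setting proposed in [1]. Patterns of $F$, $A$ and $B$ are *strongly structurally controllable* if (2) holds for every assignment of nonzero real values to their nonzero positions.

**Proposition 3.** *For each $n\ge2$, there are patterns of $F$ and $A$, with $F$ nonsingular for every assignment, for which one input gives strong structural controllability, while the minimum number of inputs is $n-1$ after one equation is forbidden.*

*Proof.* Use indices $0,\dots,n-1$. Let $A$ be nonzero exactly on the diagonal, in row $0$, and in column $0$. Let $F$ be nonzero exactly at $(0,i)$ and $(i,\,i+1\bmod n)$ for $1\le i\le n-1$. Its determinant has a single nonzero term.

Suppose that $y(A-zF)=0$. If $y_0=0$, columns $1,\dots,n-1$ successively give $y_1=\dots=y_{n-1}=0$. Thus one input at equation $0$ suffices. Now forbid that equation. If $y_S=0$, column $0$ gives $y_0=0$, so $n-1$ dedicated inputs suffice.

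Given a real $G$ with fewer columns, choose a real $x\ne0$ with $xG=0$, and put $y=(1,x)$. We choose nonzero entries such that $y(A-F)=0$. In column $i\ge1$ this is possible because $A_{0i}-F_{0i}$ can be any real number. In column $0$, since $x\ne0$, we can make the contribution of rows $1,\dots,n-1$ nonzero and cancel it with $A_{00}$. Then (2) fails. ∎

### C. Lower bounds for scheduled designs

A scheduled matrix can follow a moving eigenvector, so the preceding argument no longer applies. We instead arrange for different eigenvectors to share their allowed parts, up to sign, at certain parameter values. We first give a small example with independent interval entries.

**Proposition 4.** *For each $f\ge1$, there is a system with $F=I_{2f+1}$, whose parameters are individual entries of $A$, and a feasible $\mathcal F$ of size $f$, such that $n_c(\emptyset)=1$ and $n_s(\mathcal F)=f+1$.*

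*Proof.* Forbid the first $f$ equations of

$$A=\begin{bmatrix}\operatorname{diag}(1,\dots,f)&R\\0&D\end{bmatrix}.$$

Index $D$ by $0,\dots,f$, with $D_{ii}=-i$, $D_{0i}=c_i$ for $i\ge1$, and zeros elsewhere. The parameters are the $c_i$ and the entries $R_{ji}$, where $1\le j\le f$ and $0\le i\le f$. Each $R_{jj}$ ranges over $[j,2j]$, and the other parameters range over $[-2f,2f]$. Lemma 2 applies, and (4) holds because no row of $R$ vanishes.

For a row vector $x=(x_0,\dots,x_f)$ with $\|x\|_\infty=1$, define $\pi(x)\in\Theta$ by

$$c_i=ix_0x_i,\qquad R_{jj}=j(2-x_0^2),\qquad R_{ji}=x_jx_i(j+i-ix_0^2)\quad(i\ne j).$$

If $|x_0|=1$, then $xD=0$, so $(0,x)$ is a left eigenvector. If $|x_j|=1$ with $j\ge1$, row $j$ of $R$ equals $x_j\,x(jI-D)$. Then $(x_je_j,x)$ is a left eigenvector, where $e_j$ is the $j$-th unit vector.

Since $\pi$ is continuous and even, any scheduled design gives a continuous, odd, nowhere zero map $x\mapsto xG(\pi(x))$. Proposition 1 gives $n_s(\mathcal F)\geq f+1=|S|$. ∎

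This example uses $f(f+2)$ parameters. The next construction attains both bounds of Theorem 2 at once. It cuts the sphere into many small cells and places their boundaries in general position, so that at most $k$ independent identifications occur at any parameter value.

**Theorem 4.** *For each $k\ge1$, there is a system with $F=I_n$, with $A$ polynomial on $\Theta=[0,1]^k$, and with a feasible $\mathcal F$ of size $k$, such that $n_c(\emptyset)=n_s(\emptyset)=1$ and $n_s(\mathcal F)=k+1$.*

*Proof.* Let $\Sigma=\{x\in\mathbb R^{k+1}:\|x\|_1=1\}$, with coordinates $x_0,\dots,x_k$, and let $\pi(x)=(|x_1|,\dots,|x_k|)$. For $\sigma\in\{\pm1\}^k$, put

$$q_\sigma(\theta)=\Big(1-\sum_i\theta_i,\ \sigma_1\theta_1,\dots,\sigma_k\theta_k\Big).$$

Every $x\in\Sigma$ equals $\pm q_\sigma(\pi(x))$ for some $\sigma$.

*Step 1: Cells and a signed graph.* Fix $0<\delta<1/(2k+2)$. Choose unit vectors $p_1,\dots,p_N$ such that every direction is within angle $\delta$ of some $\pm p_j$.

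Define a graph $\Gamma$ on $\{1,\dots,N\}$ by joining $j\neq l$ if the angle between $p_j$ and $\eta p_l$ is less than $4\delta$ for some sign $\eta$. This sign is unique, and we denote it by $\eta_{jl}$. The signs along a cycle of length at most $k+1$ have product $+1$. Otherwise, some $p_j$ and $-p_j$ would be at angle less than $4\delta(k+1)<2$ radians.

For $c\in\mathbb R^N$, call $j$ *active* at $x\in\Sigma$ if it maximizes $|\langle p_j,x\rangle|+c_j$. Let $\epsilon_j(x)$ be the sign of $\langle p_j,x\rangle$. For all sufficiently small $c$, the angle between $x$ and $\epsilon_j(x)p_j$ is less than $2\delta$ whenever $j$ is active at $x$. Hence distinct indices $j,l$ active at the same $x$ are adjacent, and

$$\eta_{jl}=\epsilon_j(x)\epsilon_l(x). \tag{5}$$

*Step 2: General position.* For each edge $a=\{j,l\}$ with $j<l$, define the polynomial

$$h_a(\theta)=\prod_{\sigma\in\{\pm1\}^k}\ \prod_{\alpha,\beta=\pm1}\big(\langle \alpha p_j-\beta p_l,\ q_\sigma(\theta)\rangle+c_j-c_l\big).$$

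Let $\Gamma(\theta)$ be the spanning subgraph formed by the edges with $h_a(\theta)=0$. If $j$ and $l$ are both active at $x$, then $\{j,l\}$ is an edge of $\Gamma(\pi(x))$.

Consider a forest with $k+1$ edges, and select one factor of $h_a$ for each edge. These factors have a common zero only if the vector of differences $(c_j-c_l)$ lies in a fixed affine subspace of $\mathbb R^{k+1}$ of dimension at most $k$. Since the edges form a forest, the linear map from $c$ to this vector is onto. The condition therefore holds only for a null set of $c$.

There are finitely many forests and selections. We can thus fix a small $c$ such that no $\Gamma(\theta)$ contains a forest with $k+1$ edges. In particular, each component of $\Gamma(\theta)$ has at most $k+1$ vertices, and all its cycles have sign $+1$.

*Step 3: The eigenvectors.* Put $b_a=e_j-\eta_{jl}e_l\in\mathbb R^N$, and let $L(\theta)$ be the span of the $b_a$ over the edges of $\Gamma(\theta)$. Because all cycles have sign $+1$, the space $L(\theta)^\perp$ has a basis with one vector for each component. That vector has entries $\pm1$ on the component and zeros elsewhere. It follows that $\dim L(\theta)$ is the number of edges in a spanning forest, which is at most $k$.

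Let $W(\theta)$ have one column for each $v\in\{0,\pm1\}^N$, namely

$$v\prod_{a:\ \langle b_a,v\rangle\ne0}h_a(\theta).$$

The product is nonzero exactly when $v\in L(\theta)^\perp$. Thus the column space of $W(\theta)$ is $L(\theta)^\perp$. In particular, no row $W_j(\theta)$ is zero, and

$$W_j(\theta)=\eta_{jl}W_l(\theta)\quad\text{for each edge }\{j,l\}\text{ of }\Gamma(\theta). \tag{6}$$

Only finitely many spaces $L(\theta)$ occur. A generic constant $E\in\mathbb R^{N\times k}$ therefore has no zero entry and satisfies $b^\top E\ne0$ for every nonzero $b$ in any of them. Then $T=[E\mid W]$ has full row rank on $\Theta$.

*Step 4: The system.* Let $n=k+3^N$. Append a continuous basis of $\ker T$, as rows, to obtain a nonsingular $n\times n$ matrix $P(\theta)$. By compactness and uniform approximation, the new rows may be taken polynomial. Add a large constant multiple of the first row to each new row. Every row of $P$ then has a nonzero first entry and a nonzero part in the last $n-k$ columns, for all $\theta\in\Theta$.

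Set

$$A=\operatorname{adj}(P)\operatorname{diag}(1,\dots,n)P,\qquad \mathcal F=\{1,\dots,k\}.$$

The eigenvalues $j\det P$ are distinct, and the left eigenvectors are the multiples of the rows of $P$. Hence $\mathcal F$ is feasible. When nothing is forbidden, one constant input at equation $1$ suffices.

*Step 5: The obstruction.* Let $G(\theta)$ be a scheduled design with $m$ columns. For $j$ active at $x\in\Sigma$, define

$$\Phi(x)=\epsilon_j(x)\,W_j(\pi(x))\,G(\pi(x)).$$

By (5) and (6), this does not depend on $j$. The set on which $j$ is active is closed, and $\epsilon_j$ is continuous on it, so $\Phi$ is continuous. It is odd because $x$ and $-x$ have the same active indices and the same image under $\pi$. It is nowhere zero by (2), since $W_j$ is the allowed part of a left eigenvector.

Proposition 1 gives $m\ge k+1$, and Theorem 2 gives $n_s(\mathcal F)=k+1$. ∎

Theorems 1–4 determine both worst cases.

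**Corollary 1.** *Consider systems (1) with at most $d$ parameters and feasible sets of at most $f$ forbidden equations, where $f\ge1$. The maximum of $n_c(\mathcal F)-n_c(\emptyset)$ is $d$. Among systems of constant order, the maximum of $n_s(\mathcal F)-n_s(\emptyset)$ is $\min\{d,f\}$.*

### D. Nonexistence of an algorithm for scheduled designs

For polynomial data with rational coefficients, $n_c(\mathcal F)$ can be computed by quantifier elimination [13]. This is impossible for $n_s(\mathcal F)$, even when Theorem 2 leaves only two candidates.

**Theorem 5.** *Consider systems with $F=I_7$ and $\Theta=[0,1]^9$, with $A$ polynomial over $\mathbb Q$, with one feasible forbidden equation, and with $n_c(\emptyset)=n_s(\emptyset)=3$. Then $n_s(\mathcal F)\in\{3,4\}$, and no algorithm decides which value occurs.*

*Proof.* The first assertion follows from Theorem 2. For the second, take $X$, $Y$ and $\psi$ as in Proposition 2.

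*Step 1: Polynomial encoding.* Place the vertices of $X$ at distinct rational points $(\tau,\tau^2,\dots,\tau^9)$ of $\Theta$. Any ten of these points are affinely independent. This embeds $X$ in $\Theta$, and the affine hulls of two simplices intersect exactly in the affine hull of their common face, which may be empty.

Let $\delta_\sigma(\theta)$ be the squared distance from $\theta$ to the affine hull of a nonempty simplex $\sigma$. With $v$ ranging over vertices, define

$$\ell=\prod_{\sigma\in X}\delta_\sigma,\qquad \mu=\prod_{\sigma\in Y}\delta_\sigma,\qquad \varphi_v=\prod_{\sigma\in X,\ v\notin\sigma}\delta_\sigma,\qquad p=\sum_{v\in Y}\varphi_v\,\psi(v).$$

These are computable polynomials over $\mathbb Q$, and we regard $p$ as a row vector in $\mathbb R^3$. Let $\tilde X$ and $\tilde Y$ be the zero sets of $\ell$ and $\mu$ in $\Theta$. Then $X\subseteq\tilde X$ and $Y\subseteq\tilde Y\subseteq\tilde X$.

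For $\theta\in\tilde X$, there is a least simplex $\sigma(\theta)$ whose affine hull contains $\theta$. We have $\varphi_v(\theta)>0$ exactly when $v\in\sigma(\theta)$. Therefore

$$\rho(\theta)=\frac{\sum_{v\in X}\varphi_v(\theta)\,v}{\sum_{v\in X}\varphi_v(\theta)}$$

is a continuous map $\tilde X\to X$ with $\rho(\theta)\in\sigma(\theta)$. This gives two properties.

1. On $\tilde Y$, the vector $p$ is a positive multiple of $\psi\circ\rho$. In particular, it is nonzero.
2. On $Y$, the maps $p$ and $\psi$ are homotopic in $\mathbb R^3\setminus\{0\}$. Indeed, on a simplex $\sigma$, both take values among the positive multiples of points of the face $\psi(\sigma)$. That set is convex and avoids the origin.

*Step 2: The system.* Forbid the first equation of

$$
\begin{aligned}
\dot x_0&=-\ell x_1+p\,(x_2,x_3,x_4)^\top+2\mu x_5+3\mu x_6,\\
\dot x_1&=x_0,\qquad \dot x_i=-x_i\ \ (i=2,3,4),\qquad \dot x_5=-2x_5,\qquad \dot x_6=-3x_6 .
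\end{aligned}
$$

The left eigenvectors with $y_0=0$ are the nonzero vectors supported on $\{2,3,4\}$, on $\{5\}$, or on $\{6\}$. The others are the multiples of

$$y=\Big(1,\ z,\ \frac p{1+z},\ \frac{2\mu}{2+z},\ \frac{3\mu}{3+z}\Big),\qquad z=\mathrm i\omega,\quad \omega=\pm\sqrt\ell . \tag{7}$$

By property 1, $p$ and $\mu$ never vanish together, so (4) holds.

The eigenvalue $-1$ requires three inputs. Write a three-column matrix $B$ as rows $g_0,g_1$, a $3\times3$ block $M$, and rows $g_5,g_6$. Condition (2) says that $M$ is nonsingular, that $g_5$ and $g_6$ are nonzero, and that $yB\ne0$ for the vectors (7). These vectors are bounded on $\Theta$. Hence constant choices with $M=I$ and $g_0$ large show that $n_c(\emptyset)=n_s(\emptyset)=3$.

From now on $g_0=0$. We show that $n_s(\mathcal F)=3$ if and only if $\psi$ extends to $X$.

*Step 3: A design gives an extension.* On $\tilde X$, we have $z=0$ in (7). Thus

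$$yBM^{-1}=p+\mu(g_5+g_6)M^{-1}$$

is a continuous map $X\to\mathbb R^3\setminus\{0\}$ that equals $p$ on $Y$. By property 2 and homotopy extension, $\psi$ extends to a map $X\to\mathbb R^3\setminus\{0\}$. Radial projection gives an extension into $\partial\Delta$.

*Step 4: An extension gives a design.* Let $\Psi:X\to\partial\Delta$ extend $\psi$. By Tietze's theorem, extend $\Psi\circ\rho$ from $\tilde X$ to a continuous map $h:\Theta\to\mathbb R^3$.

By property 1, the compact set $\{\theta\in\tilde X:\langle p,h\rangle\le0\}$ is disjoint from $\tilde Y$. On this set $\mu\|h\|^2>0$. For a large constant $\kappa$, we therefore have $\langle p+\kappa\mu h,h\rangle>0$ throughout $\tilde X$.

Take $M=I$, a constant $g_6$ with $\|g_6\|>\max_\Theta\|\kappa h\|$, and $g_5=\kappa h-g_6$. Both rows are nowhere zero. If $\omega=0$ in (7), then $\theta\in\tilde X$ and $yB=p+\kappa\mu h\ne0$. In general,

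$$\operatorname{Im}(yB)=\omega\Big(g_1-\frac p{1+\omega^2}-\frac{2\mu g_5}{4+\omega^2}-\frac{3\mu g_6}{9+\omega^2}\Big).$$

The subtracted terms are bounded on $\Theta$. A large constant $g_1$ thus makes $yB\ne0$ whenever $\omega\ne0$. This is a scheduled design with three columns.

An algorithm distinguishing the two values would therefore contradict Proposition 2. ∎

## V. Conclusion

Feasible forbidden equations cost no input under generic parameters, but one uncertain parameter can already make them cost one. With $d$ parameters, the worst-case price is exactly $d$ for constant designs. It is exactly $\min\{d,f\}$ for scheduled designs on systems of constant order. The polynomial-time algorithm of [1] has no counterpart for scheduled designs, since the optimal value is not computable.

Our proof of the bound $f$ uses constant order, and we do not know whether this assumption can be dropped. It also remains to find the fewest states needed in Theorem 4 and the fewest parameters for which undecidability holds.
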